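# Length-Free Guarantees for Ensembles of Structured Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Kuznetsov and Mohri (2014) combine $p$ predictors of sequences of length $l$ with excess risk $O(\sqrt{l\log p/T})$ over the best path expert. We determine when the factor $\sqrt l$ can be removed. The answer is given by a quantity that we call the rounding gap. A deterministic ensemble has excess risk at most this gap plus $O(\sqrt{\kappa\log p/T})$, where $\kappa\le l$ measures the sensitivity of the loss. Conversely, on problems built by interleaving blocks, no algorithm does better than the gap uniformly in $l$. We obtain the rate $\sqrt{\log p/T}$ under arbitrary admissibility constraints and for several non-additive losses. For the bag-of-words loss, every method that returns a distribution over path experts loses a factor $l^{1/2-o(1)}$.

## 1. Introduction

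In pronunciation modeling, parsing or translation, several predictors are often available, and each is accurate on a different part of the output. It is natural to compete with the best *path expert*, which follows one of the $p$ predictors at each of the $l$ positions.

For an additive loss bounded by $M$ and a sample of size $T$, Theorem 2 of Cortes et al. (2014) gives a randomized ensemble whose excess risk is, with probability at least $1-\delta$, at most

$$2M\sqrt{\frac{l\log p}{T}}+2M\sqrt{\frac{\log(2/\delta)}{T}}.\tag{1}$$

Their Appendix A extends this to outputs that must be accepted by an automaton. If running time is ignored, the proof applies to any bounded loss. The bound is vacuous for $T\le l\log p$, and derandomization by majority vote costs a factor of up to 2 in the Hamming risk.

For additive losses on a fixed graph, Component Hedge already removes the factor $\sqrt l$ (Koolen et al., 2010), and Cortes et al. (2019) extend it to gains that are linear in $n$-gram counts. These methods, like empirical risk minimization and the ensemble in (1), choose a path without looking at the test input. We show that no such method can remove $l$ beyond additive losses on interleaved blocks, and we give an ensemble that can. Our results are as follows.

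* **Upper bound.** In (1), $l$ can be replaced by an effective length $\kappa\le l$, at the price of adding the rounding gap $\Gamma$ (Theorem 3). Derandomization costs no factor in the risk (Proposition 4).
* **Applications.** We have $\Gamma\le0$ and $\kappa\le2$ for additive losses under arbitrary constraints, for the bag-of-words loss, and for pairwise ranking losses (Section 5). Under automaton constraints the algorithm runs in polynomial time, and its output is always admissible.
* **Converse.** For every family of interleaved blocks, $\Gamma$ is exactly the limiting excess risk achievable uniformly in $l$ (Theorem 8).
* **Separation.** Methods that ignore the test input when choosing a path need the factor $\sqrt l$, up to $l^{o(1)}$, even for the bag-of-words loss (Theorem 11).

Section 2 describes the scenario, Sections 3–5 give the algorithm and its guarantees, and Sections 6 and 7 give the lower bounds. Section 8 credits the techniques we use.

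## 2. Learning scenario

### 2.1. Path experts

The output space $\mathcal Y=\mathcal Y_1\times\cdots\times\mathcal Y_l$ is finite. To avoid questions of measurability, the input space $\mathcal X$ is countable. There are $p\ge2$ experts, and expert $j$ predicts $h_j^k(x)\in\mathcal Y_k$ at position $k$. A path expert $\mathsf h\in\mathsf H=[p]^l$ predicts the sequence $\mathsf h(x)$ whose $k$th symbol comes from expert $\mathsf h_k$.

Each input $x$ determines a non-empty admissible set $A_x\subseteq\mathcal Y$ and two functions $L_x,B_x\colon\mathcal Y\times\mathcal Y\to[0,M]$, all known to the learner. The learner must predict some $z\in A_x$, and pays $L_x(z,y)$. A path expert pays the *benchmark loss* $B_x(\mathsf h(x),y)$, which may include a charge for inadmissibility. The problem is *unconstrained* if $A_x=\mathcal Y$ and $B_x=L_x$ for all $x$.

Examples are drawn i.i.d. from a distribution $\mathcal D$. We write

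$$R(\mathcal H)=\mathbb E[L_x(\mathcal H(x),y)],\qquad R^*=\min_{\mathsf h\in\mathsf H}\mathbb E[B_x(\mathsf h(x),y)].$$

The excess risk of a hypothesis $\mathcal H$ is $R(\mathcal H)-R^*$. For a distribution $\nu$ over predictions, $L_x(\nu,y)$ denotes the expected loss.

### 2.2. Effective length and rounding gap

Let $c_k\in[0,M]$ bound the change in $B_x(z,y)$ caused by changing only $z_k$, for all $x,y,z$. The *effective length* is

$$\kappa=\frac1M\sum_{k=1}^l c_k\le l.$$

For the normalized Hamming loss, $\kappa=1$.

Let $W$ be the set of $l\times p$ matrices whose rows are probability vectors. A distribution $\mu$ over $\mathsf H$ *has marginals* $w\in W$ if $\mu(\mathsf h_k=j)=w_{kj}$ for all $k,j$. The convex envelope of the benchmark loss is

$$\widehat B_x(w,y)=\min\big\{\mathbb E_{\mathsf h\sim\mu}[B_x(\mathsf h(x),y)]:\ \mu\text{ has marginals }w\big\}.\tag{2}$$

It is the value of a linear program, and is continuous and piecewise linear in $w$. The *rounding gap* is

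$$\Gamma=\sup_{x}\ \max_{w\in W}\ \min_{\nu}\ \max_{y}\ \big[L_x(\nu,y)-\widehat B_x(w,y)\big],$$

where $\nu$ ranges over the distributions on $A_x$. The distribution $\mu$ in (2) may depend on the label, whereas $\nu$ may depend only on $x$ and $w$. For each $x$ and $w$, fix a distribution $\nu_{x,w}$ on $A_x$ such that

$$L_x(\nu_{x,w},y)\le\widehat B_x(w,y)+\Gamma\quad\text{for all }y.\tag{3}$$

Sections 3 and 4 use only (3), so $\Gamma$ may be replaced there by any upper bound.

## 3. On-line algorithm

In this section, we describe an algorithm that maintains only a matrix of marginals. Its update uses an additive function supporting the envelope. For an $l\times p$ matrix $a$, write $a(\mathsf h)=\sum_k a_{k\mathsf h_k}$.

**Lemma 1.** *Fix $x$, $y$, and $w\in W$ with positive entries. There is a matrix $a$ such that*

$$a(\mathsf h)\le B_x(\mathsf h(x),y)\ \text{ for all }\mathsf h,\qquad\langle w,a\rangle=\widehat B_x(w,y).\tag{4}$$

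*For any such $a$, the matrix $g_{kj}=\max_{j'}a_{kj'}-a_{kj}$ satisfies $0\le g_{kj}\le c_k$ and $\langle w,g\rangle\le M$. Moreover, for all $\mathsf h$,*

$$\widehat B_x(w,y)-B_x(\mathsf h(x),y)\le g(\mathsf h)-\langle w,g\rangle.$$

*Proof.* The dual of (2) maximizes $\langle w,a\rangle$ subject to the inequalities in (4), so $a$ exists by strong duality.

Let $\mu$ attain (2). By (4), $a(\mathsf h)=B_x(\mathsf h(x),y)$ on the support of $\mu$. Since $w_{kj}>0$, this support contains a path with $\mathsf h_k=j$. Let $\mathsf h'$ be that path with $j$ replaced by $j'$ at position $k$. Then

$$a_{kj'}-a_{kj}=a(\mathsf h')-a(\mathsf h)\le B_x(\mathsf h'(x),y)-B_x(\mathsf h(x),y)\le c_k.$$

Next, $\langle w,g\rangle=\max_{\mathsf h}a(\mathsf h)-\widehat B_x(w,y)\le M$. The last claim follows from (4), because $g(\mathsf h)-\langle w,g\rangle=\langle w,a\rangle-a(\mathsf h)$. □

**Algorithm 1.** The parameter is $\eta>0$. Start with $w_{1,kj}=1/p$. For $t=1,\dots,T$:

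1. Receive $x_t$ and predict according to $\nu_{x_t,w_t}$.
2. Receive $y_t$ and compute the matrix $g_t$ of Lemma 1 for $(x_t,y_t,w_t)$.
3. Set $w_{t+1,kj}=w_{t,kj}\exp(\eta g_{t,kj}/c_k)/Z_{t,k}$, where $Z_{t,k}$ normalizes row $k$. Rows with $c_k=0$ are left unchanged.

Let $L_t=L_{x_t}(\nu_{x_t,w_t},y_t)$ and

$$\rho_T=M\min\Big\{2\sqrt\kappa,\ \frac{\kappa}{\sqrt2}\Big\}\sqrt{\frac{\log p}{T}}.$$

**Proposition 2.** *There is a value of $\eta$, depending only on $\kappa$, $p$ and $T$, such that for every sequence of examples and every $\mathsf h\in\mathsf H$,*

$$\frac1T\sum_{t=1}^T\big[L_t-B_{x_t}(\mathsf h(x_t),y_t)\big]\le\Gamma+\rho_T.$$

*Proof.* Let $S=\sum_t[\widehat B_{x_t}(w_t,y_t)-B_{x_t}(\mathsf h(x_t),y_t)]$. By (3), it suffices to show $S\le T\rho_T$. If $\kappa=0$, this follows from Lemma 1, so assume $\kappa>0$. Since all weights are at most one,

$$\sum_t\Big[\eta\, g_t(\mathsf h)-\sum_kc_k\log Z_{t,k}\Big]=\sum_kc_k\log\frac{w_{T+1,k\mathsf h_k}}{1/p}\le\kappa M\log p.$$

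For a random variable $U\in[0,1]$, convexity gives $\log\mathbb E[e^{\eta U}]\le(e^\eta-1)\mathbb E[U]$, and Hoeffding's lemma gives $\log\mathbb E[e^{\eta U}]\le\eta\mathbb E[U]+\eta^2/8$. Apply these to each $Z_{t,k}$. Lemma 1, including the bound $\langle w_t,g_t\rangle\le M$, then yields

$$S\le\frac{\kappa M\log p}{\eta}+TM\min\Big\{\frac{e^\eta-1-\eta}{\eta},\ \frac{\eta\kappa}{8}\Big\}.$$

The choice $\eta=\sqrt{8\log p/T}$ gives $S\le\kappa M\sqrt{T(\log p)/2}$.

The choice $\eta=\sqrt{\kappa\log p/T}$ gives $S\le2M\sqrt{\kappa T\log p}$. If $\eta\le1$, this follows from $e^\eta-1-\eta\le\eta^2$. If $\eta>1$, it follows from $S\le MT$. We use whichever choice gives the smaller bound. □

## 4. On-line-to-batch conversion

### 4.1. Randomized hypothesis

Given an input $x$, the hypothesis $\mathcal H_{\rm Round}$ draws $t$ uniformly from $[T]$ and predicts according to $\nu_{x,w_t}$. The stored marginals are thus rounded anew for each test input.

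**Theorem 3.** *The predictions of $\mathcal H_{\rm Round}$ are always admissible, and its expected excess risk is at most $\Gamma+\rho_T$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\mathcal H_{\rm Round})\le R^*+\Gamma+\rho_T+M\sqrt{\frac{2\log(1/\delta)}{T}},\qquad\text{where }\ \rho_T\le2M\sqrt{\frac{\kappa\log p}{T}}.$$

*Proof.* We use the martingale argument of Cesa-Bianchi et al. (2004). Let $\mathsf h^*$ attain $R^*$, and set $X_t=L_t-B_{x_t}(\mathsf h^*(x_t),y_t)\in[-M,M]$. Let $\bar X_t$ be the conditional expectation of $X_t$ given the first $t-1$ examples. These examples determine $w_t$, so

$$\frac1T\sum_t\bar X_t=R(\mathcal H_{\rm Round})-R^*.$$

Proposition 2 gives $\frac1T\sum_tX_t\le\Gamma+\rho_T$, and taking expectations proves the bound on the expected excess risk. By the Azuma–Hoeffding inequality, $\sum_t(\bar X_t-X_t)\le M\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. □

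### 4.2. Derandomization

A majority vote need not be admissible, so we fix the random seed instead. Write $\mathcal H_{\rm Round}(x)=\mathcal H_\xi(x)$, where the seed $\xi$ consists of $t$ and the uniform variables used for sampling.

Take $n$ fresh examples, and let $\Lambda=\log(2/\delta)$. Draw $N=\lceil(\sqrt n+3)^2\Lambda\rceil$ independent seeds $\xi_1,\dots,\xi_N$. Let $\mathcal H_{\rm Det}$ be the hypothesis $\mathcal H_{\xi_i}$ that minimizes the empirical risk on the fresh examples plus the penalty

$$r_i=M\sqrt{\frac{\log(4i(i+1)/\delta)}{2n}}.$$

**Proposition 4.** *With probability at least $1-\delta$, the deterministic hypothesis $\mathcal H_{\rm Det}$ satisfies*

$$R(\mathcal H_{\rm Det})\le R(\mathcal H_{\rm Round})+8M\sqrt{\frac{\log(2/\delta)}{n}}.$$

*Proof.* Condition on the training sample. Let $b=M/\sqrt n$ and

$$V=2+\frac{R(\mathcal H_{\rm Round})-R(\mathcal H_\xi)}{b}.$$

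Then $\mathbb E[V]=2$ and $V\le1+\sum_{j\ge1}\mathbf 1_{V\ge j}$, so $\sum_{j\ge1}\Pr[V\ge j]\ge1$. Hence some integer $j\ge1$ has $\Pr[V\ge j]\ge1/(j(j+1))$. Since $V\le\sqrt n+2$, the index $i_0=\lceil j(j+1)\Lambda\rceil$ is at most $N$. With probability at least $1-\delta/2$, one of the first $i_0$ seeds has $V\ge j$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the empirical risk of every $\mathcal H_{\xi_i}$ is within $r_i$ of its risk. On both events,

$$R(\mathcal H_{\rm Det})\le R(\mathcal H_{\rm Round})+(2-j)b+2r_{i_0}.$$

We have $i_0+1\le2j^2e^\Lambda$ and $e^\Lambda\ge2$, so $4i_0(i_0+1)/\delta\le j^4e^{6\Lambda}$. Also $8\log j\le8(j-1)\le(j+1)^2$. Thus $2r_{i_0}\le b(\sqrt{12\Lambda}+j+1)$. The total additional term is at most $b(3+\sqrt{12\Lambda})\le8b\sqrt\Lambda$. □

With $n=T$, each guarantee of the next section therefore holds for a deterministic hypothesis, with a larger constant in the confidence term only.

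## 5. Learning guarantees

Here we establish $\Gamma\le0$ for three classes of problems.

### 5.1. General admissibility constraints

Let $L(z,y)=\sum_k\ell_k(z_k,y_k)$, with $\ell_k\in[0,M_k]$ and $M=\sum_kM_k$. This is the additive loss of Cortes et al. (2014): taking $M_k=\max\ell_k$ makes $M$ the maximum of $L$ on the product space. Let the sets $A_x$ be arbitrary, and define

$$d(z,A_x)=\min_{z'\in A_x}\sum_kM_k\mathbf 1_{z_k\ne z'_k}.$$

**Corollary 5.** *With probability at least $1-\delta$,*

$$R(\mathcal H_{\rm Round})\le\min_{\mathsf h\in\mathsf H}\mathbb E\big[L(\mathsf h(x),y)+d(\mathsf h(x),A_x)\big]+M\sqrt{\frac{2\log p}{T}}+2M\sqrt{\frac{2\log(1/\delta)}{T}}.$$

*If $A_x$ is given by a finite automaton, each update and each prediction requires one linear program of size polynomial in $l$, $p$ and the size of the automaton.*

*Proof.* Take $B_x(z,y)=L(z,y)+d(z,A_x)$. Its values lie in $[0,2M]$, and we may take $c_k=2M_k$.

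Given $x$ and $w$, let $\mu$ minimize $\mathbb E_\mu[d(\mathsf h(x),A_x)]$ among the distributions with marginals $w$. By additivity, $\mathbb E_\mu[L(\mathsf h(x),y)]$ depends on $\mu$ only through $w$. Hence the same $\mu$ attains (2) for every $y$.

Draw $\mathsf h\sim\mu$ and predict an admissible sequence $z$ nearest to $\mathsf h(x)$. Then $L(z,y)\le B_x(\mathsf h(x),y)$ for all $y$, so $\Gamma\le0$. Theorem 3, applied with range $2M$ and $\kappa=1$, gives the inequality.

For the computation, unroll the automaton into $l$ layers. In layer $k$, replace each transition reading a symbol $\sigma$ by $p$ parallel edges. The $j$th edge has type $(k,j)$ and cost $M_k\mathbf 1_{h^k_j(x)\ne\sigma}$. An accepting path now specifies a path expert together with an admissible sequence.

Find a minimum-cost unit flow whose total on the edges of type $(k,j)$ is $w_{kj}$. Its cost is $\min_\mu\mathbb E_\mu[d(\mathsf h(x),A_x)]$, and following the flow at random samples the required prediction.

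The Lagrange multipliers of the type constraints, shifted by a constant, give an additive lower bound on $d(\mathsf h(x),A_x)$ whose value at $w$ equals this cost. Adding $\ell_k(h_j^k(x),y_k)$ to entry $(k,j)$ gives a matrix satisfying (4). □

A path that is almost surely admissible pays no penalty. Against such a path, the variables $X_t$ in the proof of Theorem 3 lie in $[-M,M]$, so the excess risk is at most

$$M\sqrt{\frac{2\log p}{T}}+M\sqrt{\frac{2\log(1/\delta)}{T}}.$$

This improves both terms of (1) for every $l$, and improves the first by the factor $\sqrt{2l}$.

Appendix A of Cortes et al. (2014) instead deletes a path as soon as it produces one inadmissible output. Deciding whether any path survives this procedure is NP-hard, even for a two-state automaton. To see this, let positions be Boolean variables, let the two experts be truth values, and let inputs be clauses. An expert outputs 1 when its truth value satisfies the clause, and a sequence is admissible when it contains a 1. The surviving paths are exactly the satisfying assignments.

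### 5.2. Count-based losses

A *token* is a pair $(k,\sigma)$ with $\sigma\in\mathcal Y_k$. For a set $S$ of tokens, let $N_S(z)=|\{k:(k,z_k)\in S\}|$. Let $\mathcal S_x$ be a laminar family of token sets, meaning that any two are nested or disjoint. Consider the unconstrained loss

$$L_x(z,y)=\sum_{S\in\mathcal S_x}\phi_{S,x,y}(N_S(z)),\tag{5}$$

where each $\phi_{S,x,y}$ is convex on the integers. The main example is the bag-of-words loss

$$L_{\rm bag}(z,y)=\frac1{2l}\sum_\sigma|N_\sigma(z)-N_\sigma(y)|=1-\frac1l\sum_\sigma\min\{N_\sigma(z),N_\sigma(y)\},$$

where $N_\sigma$ counts the occurrences of the word $\sigma$. This is one minus the clipped unigram precision used in BLEU.

**Corollary 6.** *Every loss of the form (5) has $\Gamma\le0$. For $L_{\rm bag}$, with probability at least $1-\delta$,*

$$R(\mathcal H_{\rm Round})\le R^*+\sqrt{\frac{\log p}{2T}}+\sqrt{\frac{2\log(1/\delta)}{T}}.$$

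*Proof.* Fix $x$ and $w$. Let $u_{k\sigma}=\sum_{j:h_j^k(x)=\sigma}w_{kj}$, and let $u(S)$ be the sum of $u$ over $S$. Let $\bar\phi_S$ be the piecewise linear interpolation of $\phi_{S,x,y}$. Jensen's inequality gives

$$\widehat B_x(w,y)\ge\sum_S\bar\phi_S(u(S)).$$

Consider the polytope of non-negative vectors $v$ satisfying $\sum_\sigma v_{k\sigma}=1$ for all $k$ and $\lfloor u(S)\rfloor\le v(S)\le\lceil u(S)\rceil$ for all $S\in\mathcal S_x$. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). Hence the vertices of this polytope are indicator vectors of sequences.

Write $u$ as a convex combination $\nu$ of these vertices. This does not involve $y$. Under $\nu$, each $N_S$ has mean $u(S)$ and lies in an interval on which $\bar\phi_S$ is affine. Thus $L_x(\nu,y)=\sum_S\bar\phi_S(u(S))$, which proves $\Gamma\le0$.

For $L_{\rm bag}$, we have $M=1$ and $c_k=1/l$, so Theorem 3 applies with $\kappa=1$. □

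### 5.3. Submodular losses on ordered labels

Suppose that each $\mathcal Y_k$ is totally ordered, and let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A loss is *submodular* if

$$L_x(z\wedge z',y)+L_x(z\vee z',y)\le L_x(z,y)+L_x(z',y)$$

for all $x,y,z,z'$.

**Corollary 7.** *Every unconstrained submodular loss has $\Gamma\le0$. Hence $\mathcal H_{\rm Round}$ has expected excess risk at most $2M\sqrt{\kappa\log p/T}$.*

*Proof.* Define $u$ as above and fix $y$. Among the distributions on $\mathcal Y$ with marginals $u$ that minimize the expected loss, choose one that maximizes $\mathbb E[r(z)^2]$. Here $r(z)$ is the sum of the ranks of the coordinates of $z$. The expected loss of this distribution is at most $\widehat B_x(w,y)$.

Suppose its support contains incomparable points $z,z'$. Moving equal mass from them to $z\wedge z'$ and $z\vee z'$ preserves the marginals, does not increase the loss, and strictly increases $\mathbb E[r(z)^2]$. This is a contradiction, so the support is a chain.

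The only distribution with marginals $u$ supported on a chain is the one that takes the same uniformly random quantile at every position. It does not depend on $y$, so $\Gamma\le0$. □

For real-valued labels, convex functions of differences $z_k-z_{k'}$ are submodular. An example is a pairwise hinge ranking loss with terms in $[0,M]$, averaged over the edges of a regular graph that may change with the example. In that case $c_k=2M/l$ and $\kappa=2$.

## 6. Lower bounds

This section shows that neither $\Gamma$ nor $\kappa$ can be removed from Theorem 3. The lower bounds apply to all learning algorithms.

### 6.1. Necessity of the rounding gap

Let $\mathcal F$ be any problem as in Section 2, with $q$ positions over a common alphabet. We call its inputs *blocks*. The *interleaved problem* $\mathcal F^m$ has length $l=qm$. An input consists of $m$ blocks and a partition of the positions into $m$ ordered $q$-tuples, one for each block. Expert predictions and admissibility are defined block by block, and both losses are averaged over the blocks. Thus the input decides which positions interact.

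Let $V_T(m)$ be the minimax expected excess risk on $\mathcal F^m$ from $T$ examples.

**Theorem 8.** *Let $\Gamma$ be the rounding gap of $\mathcal F$. For every $T\ge1$,*

$$\Gamma\ \le\ \sup_mV_T(m)\ \le\ \Gamma+2M\sqrt{\frac{q\log p}{T}}.$$

*In particular, an excess risk bound that is independent of the length and tends to zero with $T$ exists if and only if $\Gamma\le0$.*

*Proof.* The envelope of an interleaved input is at least the average of the envelopes of its blocks. Rounding each block separately therefore shows that $\mathcal F^m$ has gap at most $\Gamma$. We may take $c_k=M/m$, which gives $\kappa=q$. The upper bound now follows from Theorem 3.

For the lower bound, fix $\epsilon>0$. In the rest of the proof, $\mathcal Y$ is the output space of one block. By continuity and the minimax theorem, there are a block $x$, a rational matrix $w$, and a distribution $\lambda$ on $\mathcal Y$ such that

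$$L_0-\mathbb E_{y\sim\lambda}[\widehat B_x(w,y)]\ge\Gamma-\epsilon,\qquad\text{where }L_0=\min_{z\in A_x}\mathbb E_{y\sim\lambda}[L_x(z,y)].\tag{6}$$

*Representing the optimal distributions.* For each $y$, choose a rational minimizer $\mu_y$ of (2). Let $D$ be a common denominator of all their probabilities. For each $i\in[q]$, choose $f_i\colon[D]\to[p]$ taking the value $j$ exactly $Dw_{ij}$ times.

List $D$ paths whose empirical distribution is $\mu_y$. The $i$th coordinates in this list are a rearrangement of $f_i(1),\dots,f_i(D)$. Hence there are permutations $\pi_{y,i}$ of $[D]$ such that, for $U$ uniform on $[D]$,

$$\big(f_1(\pi_{y,1}(U)),\dots,f_q(\pi_{y,q}(U))\big)\sim\mu_y.\tag{7}$$

*Constructing the inputs.* Let $n=\lceil MT/\epsilon\rceil$ and $\Theta=\mathcal Y^n$. Let $\Omega$ be the set of all functions from $\Theta$ to $[D]$. Take $m=|\Omega|$ and identify the positions with $[q]\times\Omega$.

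For $s\in[n]$, the input $x_s$ contains one copy of the block $x$ for each $\omega\in\Omega$. The $i$th position of that copy is $(i,\omega^{s,i})$, where

$$\omega^{s,i}(\theta)=\pi_{\theta_s,i}(\omega(\theta))\quad\text{for all }\theta\in\Theta.$$

The map $\omega\mapsto\omega^{s,i}$ is a bijection, so the copies partition the positions.

*Bounding the benchmark.* For $\theta\in\Theta$, the distribution $\mathcal D_\theta$ draws $s$ uniformly, presents $x_s$, and gives every block the label $\theta_s$. Consider the path that selects expert $f_i(\omega(\theta))$ at position $(i,\omega)$. In copy $\omega$ of $x_s$, it selects the experts $f_i(\pi_{\theta_s,i}(\omega(\theta)))$ for $i\in[q]$. By (7), these selections have empirical distribution $\mu_{\theta_s}$ over the copies. Therefore, under $\mathcal D_\theta$,

$$R^*\le\frac1n\sum_{s=1}^n\widehat B_x(w,\theta_s).$$

*Bounding the learner.* Draw $\theta\sim\lambda^n$. The inputs $x_1,\dots,x_n$ do not depend on this draw. With probability at least $1-T/n$, the test index $s$ is absent from the sample. In that case $\theta_s$ has law $\lambda$ and is independent of everything the learner has seen, so the expected loss on each block is at least $L_0$.

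The expected risk is thus at least $L_0-MT/n\ge L_0-\epsilon$. By (6), some $\theta$ gives expected excess risk at least $\Gamma-2\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. □

Positive gaps occur already for pairs. Let a block have two binary positions, and let the two experts predict 0 and 1. Let the loss be 1 when $z$ and $y$ disagree about whether the two symbols are equal, and 0 otherwise. At uniform $w$ the envelope vanishes for every label, so $\Gamma\ge1/2$.

Theorem 8 concerns interleaved families. A loss with a positive gap may still admit a length-free bound when the interacting positions are fixed in advance. The construction uses lengths doubly exponential in $T$, and we do not claim that this growth is optimal.

### 6.2. Necessity of the effective length

Fix an integer $\kappa\in[l]$. Let the inputs be the pairs $(k,s)$ with $k\le\kappa$ and $s\le\lfloor\log_2p\rfloor$. On input $(k,s)$, expert $j$ predicts the $s$th bit of $j-1$, and the loss is $M\mathbf 1_{z_k\ne y_k}$.

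This loss is additive on each input, so $\Gamma\le0$, and its effective length is $\kappa$. The paths shatter all $v=\kappa\lfloor\log_2p\rfloor$ inputs. For a class that shatters $v$ points, the minimax expected excess classification error is $\Omega(\sqrt{v/T})$ when $T\ge v$ (Devroye et al., 1996, Chapter 14). The rate $M\sqrt{\kappa\log p/T}$ is therefore optimal up to a constant.

## 7. Sub-optimality of input-independent ensembles

Call a method *input-independent* if it maps the sample to a distribution over $\mathsf H$ and predicts $\mathsf h(x)$ with $\mathsf h$ drawn from that distribution. We show here that no such method attains the guarantees of Section 5. The first two constructions share the following argument.

**Lemma 9.** *Consider an unconstrained problem. For $\theta\in\{0,1\}^n$, let $\mathcal D_\theta$ draw $s\in[n]$ uniformly and then draw an example whose law depends only on $(s,\theta_s)$. Suppose that the conditional risk of a path $\mathsf h$ given $s$ is*

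$$\alpha-\beta(-1)^{\theta_s}\chi_s(\mathsf h),$$

*where $\beta>0$ and $|\chi_s|\le1$, and where $\alpha,\beta,\chi_s$ do not depend on $\theta$. Suppose also that each $\theta$ admits a path with $\chi_s(\mathsf h)=(-1)^{\theta_s}$ for all $s$. Then every input-independent method has expected excess risk at least $\beta(1-T/n)$ for some $\theta$.*

*Proof.* We have $R^*=\alpha-\beta$, and no path has a smaller conditional risk for any $s$. Draw $\theta$ uniformly. If the test index $s$ is absent from the sample, then $\theta_s$ is independent of the selected path, and the expected loss is $\alpha$. This happens with probability at least $1-T/n$. □

### 7.1. Non-additive losses

**Proposition 10.** *Consider unconstrained blocks of length $q$ with a fixed loss $L$ and two experts whose predictions are arbitrary. Suppose that $L(\cdot,y)$ is not additive for some $y$. Then there is a constant $\beta>0$ such that, for every $n$, every input-independent method has worst-case expected excess risk at least $\beta(1-T/n)$ on the interleaved problem of length $q2^n$.*

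*Proof.* A function on a product set is additive if all its mixed second differences vanish. We can therefore find two positions, say 1 and 2, symbols $a_0,a_1,b_0,b_1$, and values for the other positions such that the restriction $\phi$ of $L(\cdot,y)$ satisfies

$$4\beta:=\phi(a_0,b_1)+\phi(a_1,b_0)-\phi(a_0,b_0)-\phi(a_1,b_1)>0.$$

Index the positions by $[q]\times\mathbb F_2^n$ and the experts by $\mathbb F_2$. Given $s$, block $v$ consists of $(2,v+e_s)$ and the positions $(i,v)$ with $i\ne2$. Every block has label $y$.

Draw a uniform bit $r$. Expert $j$ predicts $a_{j+r}$ at positions of type 1, $b_{j+r+\theta_s}$ at positions of type 2, and the fixed values elsewhere. Averaging over $r$ gives the form required in Lemma 9. Here $\alpha$ is the mean of the four values of $\phi$, and

$$\chi_s(\mathsf h)=2^{-n}\sum_v(-1)^{\mathsf h_{(1,v)}+\mathsf h_{(2,v+e_s)}}.$$

The path $\mathsf h_{(i,v)}=\langle\theta,v\rangle$ satisfies the last hypothesis of the lemma. □

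For an additive loss, sampling the rows of $w$ independently is a rounding with zero gap that ignores the input. Thus, for these families, input-independent methods have vanishing length-free bounds exactly when the loss is additive.

### 7.2. The bag-of-words loss

**Theorem 11.** *Let $m\ge2$, $l=2^{m^2}$, $p=2$, and $T\le l/(2(2m)^m)$. For $L_{\rm bag}$ over a sufficiently large vocabulary, every input-independent method has worst-case expected excess risk at least $4^{-m-1}$.*

*Proof.* Let $F$ be the field with $Q=2^m$ elements, and identify the positions with $F^m$. Choose $S\subseteq F$ of size $\lfloor(Q-2)/m\rfloor+1\ge Q/(2m)$. The index $s$ ranges over $S^m$, so $n=|S|^m\ge l/(2m)^m\ge2T$.

The lines through $s$, with $s$ removed, partition the other positions into $(l-1)/q$ sets of size $q=Q-1$. Call these sets the *cells* of $s$.

For $\theta\in\{0,1\}^{S^m}$, interpolate $\theta$ by a polynomial $f$ over $F$ of degree less than $|S|$ in each variable. Its total degree is at most $Q-2$. Since $\sum_{t\in F}t^e=0$ for $0\le e\le Q-2$, the polynomial $f$ sums to zero on every line.

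Fix an $\mathbb F_2$-linear map $\tau\colon F\to\mathbb F_2$ with $\tau(1)=1$, and define the path $\mathsf h^\theta_k=\tau(f(k))$. Then

$$\sum_{k\in C}\mathsf h_k^\theta=\theta_s\pmod2\quad\text{for every cell $C$ of $s$.}\tag{8}$$

Given $s$, draw bits $r_k$ uniformly, subject to their sum on every cell being $\theta_s$ modulo 2. At a position $k$ in cell $C$, expert $j\in\mathbb F_2$ predicts the word $(C,j+r_k)$. For each cell, the label contains $c=Q/2$ copies of $(C,1)$ and $q-c$ copies of $(C,0)$. At position $s$, both experts and the label have the same dummy word.

The loss of a path is then $\frac1l\sum_C|N_C-c|$, where $N_C$ counts its predictions of $(C,1)$. For a fixed path $\mathsf h$, the predicted bits in $C$ are uniform subject to having parity $\pi=\theta_s+\sum_{k\in C}\mathsf h_k$. If $N$ is binomial with parameters $(q,1/2)$, it follows that

$$\mathbb E|N_C-c|=\mathbb E|N-c|+(-1)^\pi\,\mathbb E\big[(-1)^N|N-c|\big].$$

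The second difference of $i\mapsto|i-c|$ equals 2 when centered at $c$, and vanishes elsewhere. Since $c$ is even, summing by parts twice gives

$$\mathbb E\big[(-1)^N|N-c|\big]=-b,\qquad b=2^{1-q}\binom{q-2}{c-1}.$$

This binomial coefficient is a largest one of order $q-2$, so $b\ge1/(2(q-1))\ge1/(2Q)$.

Lemma 9 now applies, with $\chi_s(\mathsf h)$ the average of $(-1)^{\sum_{k\in C}\mathsf h_k}$ over the cells of $s$, and with

$$\beta=\frac{b(l-1)}{ql}\ge\frac bQ\ge\frac1{2Q^2}.$$

Its last hypothesis is (8). Since $T\le n/2$, the expected excess risk is at least $1/(4Q^2)=4^{-m-1}$. □

At the largest permitted sample size, $T=l^{1-o(1)}$, this lower bound is $l^{-o(1)}$. For the same loss and sample size, $\mathcal H_{\rm Round}$ has expected excess risk at most $l^{-1/2+o(1)}$ under every distribution.

### 7.3. Admissibility constraints

Input-independent methods also fail to produce admissible outputs. Let $x\in\{0,1\}^{l\times p}$ be the table of expert predictions, and let $A$ be the set of sequences of even parity. Draw $x$ uniformly subject to $\mathsf h^*(x)\in A$ for a hidden path $\mathsf h^*$, and let the label be $0^l$.

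Every other path is inadmissible with probability $1/2$, since distinct paths give linearly independent parity checks. The sample has density at most $2^T$ with respect to uniformly random tables. For a uniformly random $\mathsf h^*$, any input-independent method therefore selects $\mathsf h^*$ with probability at most $2^Tp^{-l}$. Its output is inadmissible with probability at least $1/4$ whenever $T\le l\log_2p-1$.

## 8. Discussion of other related work

The unconstrained additive case of Theorem 3 is known. It follows from Koolen et al. (2010), or from running exponential weights separately at each position. Audibert et al. (2014) and Fan et al. (2025) study optimal regret for linear losses on fixed decision sets. Cortes et al. (2015; 2019) treat non-additive path losses using weighted automata. The count-based gains of the latter paper are inner products of counts, which do not include the clipping in $L_{\rm bag}$.

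Learning a convex relaxation and then rounding it is an established method. Hazan and Kale (2012) use it for submodular minimization. The closest algorithmic work is that of Si Salem et al. (2024), who give a sufficient condition for approximate regret in terms of a relaxation and a fixed rounding scheme. Our rounding depends on the input, which Section 7 shows to be essential, and Theorem 8 shows that our condition is also necessary.

Feige et al. (2016) characterize, by a minimax argument, the approximation ratio achievable by rounding without knowledge of the objective. Our gap is an additive quantity of the same kind, and (6) is that minimax step. Theorem 8 identifies this quantity with the statistical limit of arbitrary learners. The use of $\langle w,g\rangle\le M$ in Proposition 2 is in the spirit of the first-order analysis of Harvey et al. (2020).

The distance penalty of Section 5.1 resembles the constraint reduction of Cutkosky and Orabona (2018). For comparators that are always admissible, the Bregman projections of Herbster and Warmuth (2001) offer another route to a length-free rate. Our benchmark differs from sleeping-expert regret, for which Kale et al. (2016) prove computational hardness.

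The rounding in Section 5.2 is that of Budish et al. (2013). The optimality of the common-quantile coupling in Section 5.3 goes back to Lorentz (1953); see also Bach (2019).

The lower bounds use the long code (Bellare et al., 1998) and the Hadamard and Reed–Muller codes. A connection between locally decodable codes and the failure of uniform convergence was established by Briët et al. (2017).
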